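# Decentralized Averaging with Reordered Edge Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Edge sampling replaces a dense combination matrix by a sequence of sparse unbiased estimates. We ask how fast the network can mix when the same estimates are played in the best order. For small weights we determine this rate exactly on every weighted graph. It is the mean of the $k$ smallest nonzero Laplacian eigenvalues, where $k=1$ for paths, $k=2$ for cycles, $k=n-2$ for all other bipartite graphs, and $k=n-1$ for all remaining graphs. In the last class, the spectral gap is therefore replaced by the average eigenvalue. For this class we also treat the full sampling weights, where an arbitrarily small fraction of extra exchanges turns the maximum in the known contraction factor into a geometric mean.

## 1 Introduction

Decentralized algorithms alternate local computation with averaging between neighbors, and averaging is expensive on dense networks. The DDA-ES algorithm of [Zhang *et al.*, 2019] lowers this cost by keeping a random subset of reweighted edges on each round. Its guarantee, like that of randomized gossip [Boyd *et al.*, 2006], is governed by the spectral gap.

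However, the sampled matrices do not commute. Permuting them changes neither the communication cost nor their average, but it does change their product. It is then natural to ask whether the gap is a limitation of the sampled matrices or only of their random order.

In this paper, we find the best rate over all orders in the small-weight limit (Table 1). Apart from the spectrum, it depends only on which of four classes contains the graph. On a path, no order improves on the gap, which is $\Theta(n^{-2})$ for constant equal weights. Attaching one leaf to an interior node raises the normalized optimum to $\Theta(1)$.

| Graph | $k(G)$ | Random order (mean square) | Best order (this paper) |
|---|---|---|---|
| Path | $1$ | $\mu_1$ | $\mu_1$ |
| Cycle | $2$ | $\mu_1$ | $(\mu_1+\mu_2)/2$ |
| Any other bipartite graph | $n-2$ | $\mu_1$ | $(\operatorname{tr}L-\mu_{n-1})/(n-2)$ |
| Any remaining graph | $n-1$ | $\mu_1$ | $\operatorname{tr}L/(n-1)$ |

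Table 1: Normalized mixing rates, and the definition of $k(G)$.

**Related Works:** The closest study is [Masuda, 2016], which optimizes link orders numerically. For periodic gossip on a tree, with each edge used once per period, the order does not affect the rate [Yu *et al.*, 2017]. Finite-time consensus [Hendrickx *et al.*, 2014; Shi *et al.*, 2016] requires singular steps, whereas the matrices we reorder are close to the identity. The value "trace over dimension" is classical when skew-symmetric forcing is available [Arnold *et al.*, 1983], and Lyapunov exponents can be equalized by general perturbations in the absence of domination [Bochi and Morris, 2015]. Here only symmetric averaging along the given edges is allowed. We know of no earlier determination of the optimum on general graphs.

Our steering argument adapts the theory of control sets on flag manifolds [San Martin and Tonelli, 1995]. Our converse combines positivity of minors [Karlin and McGregor, 1959] with the logarithmic potential of [Donsker and Varadhan, 1975]. A similar parity obstruction appears in sliding puzzles [Wilson, 1974].

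**Notations:** The graph $G$ has $n\ge3$ nodes and edge set $E$. Let $m=n-1$ and $\mathcal V=\mathbf 1^\perp$, and let $\|\cdot\|_\perp$ be the operator norm on $\mathcal V$. For $e=(i,j)$ put $\mathbf b_e=\mathbf e_i-\mathbf e_j$. An *exchange* of weight $w\in[0,1/2)$ is the matrix $I-w\mathbf b_e\mathbf b_e^\top$. The matrix of $j\times j$ minors of $M$ is $\wedge^jM$.

## 2 Edge Sampling with Reordering

### 2.1 Standard Edge Sampling

**Assumption 1.** *$G$ is connected. The matrix $A$ is symmetric and doubly stochastic, and its off-diagonal entries $a_e$ are positive exactly on $E$.*

Let $L=I-A$, with eigenvalues $0<\mu_1\le\dots\le\mu_m$ on $\mathcal V$. Given $z>0$, DDA-ES places each edge in a set $X_t$ independently with probability $a_e/(a_e+z)$. It then combines with $B(t)=I-L_{X_t}$, where
$$L_X=\sum_{e\in X}(a_e+z)\,\mathbf b_e\mathbf b_e^\top .$$
Every pattern $X\subseteq E$ has probability $P(X)>0$. The weight of $e$ has mean $a_e$ and variance $za_e$, so $\mathbb EB=A$ and $\mathbb EB^2=A^2+2zL$. The contraction factor of [Zhang *et al.*, 2019] is
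$$\kappa(z)=\max_i\kappa_i,\qquad \kappa_i=(1-\mu_i)^2+2z\mu_i .\tag{1}$$

Running the same rule on $(I-\theta L,\theta z)$ keeps all probabilities and gives $B_\theta(t)=I-\theta L_{X_t}$. By (1) and Jensen's inequality, its worst-case root-mean-square error decays at rate $\theta\mu_1+O(\theta^2)$.

### 2.2 Reordered Edge Sampling

For small $\theta$, define the best rate as
$$r^*(\theta)=-\lim_{t\to\infty}\frac1t\log\min_{\pi}\big\|B_\theta(\pi(t))\cdots B_\theta(\pi(1))\big\|_\perp ,$$
where $\pi$ ranges over the permutations of $\{1,\dots,t\}$. By Kingman's subadditive ergodic theorem, the limit exists and is almost surely constant. One order must serve all initial values.

**Algorithm 1** Reordered Edge Sampling

1. Form a word $D$ that uses the patterns in nearly their sampling proportions.
2. From single-edge patterns, form words $C_0,\dots,C_{k-1}$ that cyclically shift the $k=k(G)$ slowest modes of $D$, in the sense of Lemma 7.
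3. For a large $N$, play $C_{k-1}D^N\cdots C_0D^N$ repeatedly while the samples last.
4. Play the leftover samples in any order.

**Remark:** The words $C_i$ do not depend on $N$, so their share of the rounds vanishes as $N$ grows. They make each of the $k$ slow error components spend equal time at each of the rates $\mu_1,\dots,\mu_k$.

### 2.3 Node-Wise Implementation

The order is computed offline from $A,z,\theta$ and the sampling seed. Each node needs only its own timetable and uses the original update, without momentum.

## 3 Convergence Analysis

### 3.1 Convergence Rate

**Theorem 1.** *Under Assumption 1, for every $z>0$ and with $k=k(G)$,*
$$\lim_{\theta\to0}\frac{r^*(\theta)}{\theta}=\bar\mu:=\frac{\mu_1+\dots+\mu_k}{k}.$$

*Proof:* See Supplementary Material A for the upper bound, and B and C for the lower bound.

### 3.2 Convergence Comparison

To compare directly with (1), we now keep the full weights ($\theta=1$) and the random order, and insert a few exchanges. Put $\chi=-\frac1m\mathbb E\log|\det B|\in(-\infty,\infty]$.

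**Theorem 2.** *Let $k(G)=n-1$ and $0<w<1/2$. There is $N_0=N_0(G,w)$ with the following property. For every $T\ge1$, one can insert at most $N_0$ exchanges of weight at most $w$ after every $T$ rounds, depending only on the samples, so that the product $\Phi_t$ after $t$ rounds almost surely satisfies*
$$\limsup_{t\to\infty}\|\Phi_t\|_\perp^{2/t}\le e^{-2\chi}\le\Big(\prod_{i=1}^m\kappa_i\Big)^{1/m}.\tag{2}$$
*No such insertions give a value below $e^{-2\chi}(1-2w)^{2N_0/(mT)}$.*

*Proof:* See Supplementary Material D.

Thus $e^{-2\chi}$ is the exact optimum as the overhead $N_0/T$ tends to zero.

### 3.3 Acceleration with Explicit Overhead

The proofs above give no explicit bound on $\theta$ or $N_0$. On graphs with a triangle, a separate construction with freely chosen edges attains the optimal rate per exchange after polynomial overhead.

**Theorem 3.** *Let $G$ be connected and contain a triangle. Let $0<w<1/2$ and $0<\epsilon<1$, and put $\omega=-\log(1-2w)$. Some product of at most*
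$$(n-1)\,\omega^{-1}\log(1/\epsilon)+O(w^{-1}n^5\log n)$$
*exchanges has norm at most $\epsilon$ on $\mathcal V$. All of them have weight $w$, except for at most $n^2$ of smaller weight. With weights at most $w$, the first term is necessary even on the complete graph.*

*Proof:* See Supplementary Material E.

## 4 Examples

**$d$-Connected Cycle.** Join each node to $d$ neighbors on each side, where $2\le d<n/2$, and take $a_e=1/(2d+1)$. Then $\mu_1=\Theta(d^2/n^2)$ while $\bar\mu\ge4/5$. By the AM–GM inequality, the right side of (2) is at most $\alpha+2z(1-\alpha)$, where $\alpha=(\frac n{2d+1}-1)/(n-1)$. For the parameters $n=1000$, $d=75$, $z=0.25$ of [Zhang *et al.*, 2019], this is below $0.503$, whereas $\kappa(z)\approx0.946$.

**Square Torus.** With even side length at least 4 and $a_e=1/5$, we have $\mu_1=\Theta(1/n)$ and $\bar\mu=4/5$ exactly.

**Plain Cycle.** Equal weights give $\mu_1=\mu_2$, so reordering gains nothing to first order. Adding any chord moves the graph to one of the last two rows of Table 1.

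## 5 Conclusion

For small weights, the best order of the sampled matrices replaces the spectral gap by a mean of $k(G)$ eigenvalues. Our results concern the high-accuracy behavior of the combination step, and the schedules are tuned to the weights. We claim neither robustness to weight errors nor an improvement of the $O(1/\sqrt T)$ optimization bound of DDA-ES.

# Supplementary Material

## A Upper Bound in Theorem 1

In this section $j=k+1$, and constants may depend on $A$ and $z$.

**Lemma 4.** *In a fixed orthonormal basis, all the symmetric matrices $M_X=\wedge^j(I-\theta L_X)$ are entrywise nonnegative for small $\theta$.*

*Proof.* Write $B=I-\theta L_X$. If $j=n$, then $M_X=\det B>0$.

If $G$ is bipartite and $j=n-1$, then $M_X$ is $\det(B)B^{-1}$ up to a signed permutation of the basis. Changing the signs on one side of the bipartition makes $L_X$ nonnegative, and hence also $B^{-1}=\sum_i\theta^iL_X^i$.

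It remains to treat paths ($j=2$) and cycles ($j=3$). A nonzero term of a minor is a bijection from its rows to its columns that moves each node along at most one edge. If it swaps no adjacent pair, it preserves the linear or cyclic order. It then has positive sign, because cyclic permutations of three elements are even. Otherwise, fixing the swapped pair gives a swap-free term of the same minor, which is larger by a factor $\Omega(\theta^{-2})$. There are at most three negative terms, so the minor is nonnegative. ∎

Expand $M_X=I-\theta L_X^{[j]}+O(\theta^2)$, where the additive compound $L_X^{[j]}$ is linear in $L_X$. By Lemma 4, $L^{[j]}=\mathbb EL_X^{[j]}$ has nonpositive off-diagonal entries. Its least eigenvalue $0+\mu_1+\dots+\mu_k=k\bar\mu$ therefore has a nonnegative unit eigenvector $\mathbf u$. Restrict every $M_X$ to the support of $\mathbf u$. This can only decrease the entries of products.

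For $\mathbf y>0$ put $\Psi(\mathbf y)=\sum_au_a^2\log y_a$. Given $M=M_X$, define a stochastic matrix $K$ by
$$K_{ab}=M_{ab}u_b/u_a\quad(a\ne b),\qquad K_{aa}=1-\sum_{b\ne a}K_{ab}=1-O(\theta).$$
Jensen's inequality gives
$$\log(M\mathbf y)_a\ge\sum_{b:K_{ab}>0}K_{ab}\log\frac{M_{ab}y_b}{K_{ab}}.$$
Multiply by $u_a^2$ and sum over $a$. Since $u_a^2K_{ab}$ is symmetric, the terms in $\log y_b$ add up to $\Psi(\mathbf y)$ and those in $\log(u_a/u_b)$ cancel. Hence
$$\begin{aligned}\Psi(M\mathbf y)-\Psi(\mathbf y)&\ge\sum_au_a^2K_{aa}\log\frac{M_{aa}}{K_{aa}}=\sum_au_a^2(M_{aa}-K_{aa})+O(\theta^2)\\&=\mathbf u^\top M\mathbf u-1+O(\theta^2)=-\theta\,\mathbf u^\top L_X^{[j]}\mathbf u+O(\theta^2).\end{aligned}$$

Let $\Phi$ be the product of the $t$ samples in any order. Its singular values are $1$ and those on $\mathcal V$, which are at most $1$. Iterating from $\mathbf y=\mathbf 1$ and using $\Psi(\mathbf y)\le\log\|\mathbf y\|$ gives
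$$k\log\|\Phi\|_\perp\ge\log\|\wedge^j\Phi\|\ge-\theta\sum_{s\le t}\mathbf u^\top L_{X_s}^{[j]}\mathbf u-O(\theta^2t)-O(1).$$
The sum does not depend on the order, and it equals $tk\bar\mu+o(t)$ almost surely. Thus $r^*(\theta)\le\theta\bar\mu+O(\theta^2)$. ∎

## B Steering with Exchanges

From now on all matrices act on $\mathcal V$. Let $S$ be the semigroup generated by the exchanges $\exp(-\tau\mathbf b_e\mathbf b_e^\top)$, $\tau\ge0$. It consists of invertible contractions, and it is connected, since all times $\tau$ can be shrunk to zero. Let $S^\circ$ and $\bar S$ be its interior and closure in $\operatorname{End}(\mathcal V)$.

**Lemma 5.** *For every $\eta>0$, the products of $m^2$ generators with times below $\eta$ contain a nonempty open set. Moreover, $gS^\circ\cup S^\circ g\subseteq S^\circ$ for every invertible $g\in\bar S$.*

*Proof.* Orient two adjacent edges so that their vectors satisfy $\mathbf b^\top\mathbf c=1$. Then
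$$[\mathbf b\mathbf b^\top,[\mathbf b\mathbf b^\top,\mathbf c\mathbf c^\top]]=2(\mathbf b\mathbf c^\top+\mathbf c\mathbf b^\top-\mathbf b\mathbf b^\top).$$
So the Lie algebra generated by the matrices $\mathbf b_e\mathbf b_e^\top$ contains $(\mathbf b-\mathbf c)(\mathbf b-\mathbf c)^\top$. By connectivity, it contains the corresponding matrix for every pair of nodes. These span the symmetric matrices on $\mathcal V$, so the algebra is $\mathfrak{gl}(\mathcal V)$.

For a bracket-generating family on a $q$-dimensional manifold, the points reached by composing $q$ flows with times in $(0,\eta)$ contain a nonempty open set [Krener, 1974]. This proves the first claim. For the second, let $h\in S^\circ$ and take $g'\in S$ close to $g$. Then $gh=g'(g'^{-1}gh)\in g'S^\circ\subseteq S^\circ$. The product $hg$ is treated in the same way. ∎

**Lemma 6.** *For each $1\le j<k(G)$, some $M\in\bar S$ has rank $j$ and satisfies $\operatorname{tr}\wedge^jM<0$.*

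*Proof.* By the Lie product formula, $\bar S$ contains the heat flow of any subgraph. It therefore contains exact averaging over any connected set of nodes.

Suppose that $H$ is a connected subgraph on $h=n-j+1$ nodes with three non-cut nodes $a,b,c$. Let $Q_a$ average over $H-a$, and define $Q_b,Q_c$ likewise. On the mean-zero vectors supported in $H$, the map $Q_a$ is the orthogonal projection onto $\mathbf e_a-\mathbf 1_H/h$. On their orthogonal complement, which has dimension $j-1$, it is the identity. The three vectors have pairwise cosine $-1/(h-1)$. Thus $M=Q_aQ_bQ_c$ has rank $j$, and $\operatorname{tr}\wedge^jM=-(h-1)^{-3}$.

For a cycle and $j=1$, take $H=G$. If $G$ has a node of degree at least three and $j\le n-3$, take a subtree containing three edges at that node. It has at least three leaves.

The remaining case is $j=m-1$, with $G$ containing an odd cycle $e_1,\dots,e_q$. Orient the cycle consistently, and let $M$ be the product of the projections $I-\frac12\mathbf b_{e_i}\mathbf b_{e_i}^\top$ in this order. Their adjugates are $\frac12\mathbf b_{e_i}\mathbf b_{e_i}^\top$. Hence $M$ is singular and
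$$\operatorname{tr}\wedge^{m-1}M=\operatorname{tr}\operatorname{adj}M=(-1/2)^q<0.\qquad∎$$

A *flag* is a chain of subspaces of $\mathcal V$ of dimensions $1,\dots,m$. An ordered basis defines a flag through its initial spans.

**Lemma 7.** *Let $D\in S^\circ$ have eigenvalues $d_1>\dots>d_m>0$ and eigenvectors $\mathbf v_1,\dots,\mathbf v_m$. If $\sigma$ permutes $\{1,\dots,k\}$ and fixes the other indices, then every flag is mapped by some element of $S$ to the flag $f_\sigma$ of $(\mathbf v_{\sigma(1)},\dots,\mathbf v_{\sigma(m)})$. If $k=m$, then $S$ is transitive on flags.*

*Proof.* Work in the basis $(\mathbf v_i)$. Put $f=f_{\rm id}$ and $\mathcal O=S^\circ f$. The set $\mathcal O$ is open and $S$-invariant, and it contains $f=Df$.

*Step 1: every flag reaches all of $\mathcal O$.* If $\Lambda$ is lower unipotent, then $D^t\Lambda D^{-t}\to I$, so $D^t\Lambda f\to f$. The flags $\Lambda f$ are dense, so for any flag $y$ the open set $S^\circ y$ contains one of them. Powers of $D$ carry it into $(S^\circ)^{-1}f$, which is a neighborhood of $f=D^{-1}f$. Thus $f\in Sy$, and so $\mathcal O\subseteq Sy$.

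*Step 2: a vanishing minor.* Fix $j<k$, and let $\Delta_i$ denote the leading $i\times i$ minor. Take $M$ from Lemma 6. Since $M$ has rank $j$, there are $g_1,g_2\in S^\circ$ with $\Delta_j(g_1Mg_2)\ne0$. Since $\wedge^jM$ has rank one,
$$\Delta_j(g_1M^2g_2)=\operatorname{tr}(\wedge^jM)\,\Delta_j(g_1Mg_2).$$
Hence $\Delta_j$ takes both signs on the connected set $g_1Sg_2\subseteq S^\circ$, and it vanishes at some $g\in S^\circ$.

The set $\{\Delta_j=0\}$ is a polynomial image of a Euclidean space: factor the leading block through $\mathbb R^{j-1}$. It contains the matrix of the transposition $(j\ \,j{+}1)$, at which no other $\Delta_i$ vanishes. After a small perturbation within this set, we may therefore assume that $\Delta_i(g)\ne0$ for all $i\ne j$.

*Step 3: a circle in $\bar{\mathcal O}$.* The *$j$-circle* of a flag is obtained by varying only its $j$-th subspace. The $j$-circle of $f$ consists of $f$ and the flags $f(\zeta)$, $\zeta\in\mathbb R$, whose $j$-th subspace is
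$$\operatorname{span}(\mathbf v_1,\dots,\mathbf v_{j-1},\,\zeta\mathbf v_j+\mathbf v_{j+1}).$$
Take the block factorization $g=\Lambda ZU$ with one block $\{j,j+1\}$ and all other blocks of size one. Here $Z$ is block diagonal, and $\Lambda$ and $U$ are block lower and upper unipotent. As $\Delta_j(g)=0$, we have $Z_{jj}=0$, so $\Lambda f(0)=gf\in\mathcal O$. Since $\mathcal O$ is open and invariant, for fixed $\zeta$ and large $t$ it contains
$$D^t\Lambda f\big(\zeta(d_{j+1}/d_j)^t\big)=(D^t\Lambda D^{-t})f(\zeta).$$
These flags tend to $f(\zeta)$. So the $j$-circle of $f$ lies in $\bar{\mathcal O}$.

*Step 4: removing the closure.* Let $\mathcal O'$ be the union of the $j$-circles of the flags in $\mathcal O$. It is open, and applying $S^\circ$ to Step 3 gives $\mathcal O'\subseteq\bar{\mathcal O}$. Let $y\in\mathcal O'$. By Lemma 5, $S^\circ$ has elements arbitrarily close to $I$, so the open set $(S^\circ)^{-1}y$ meets $\mathcal O'$. It therefore meets $\mathcal O$, which gives $y\in\mathcal O$.

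Thus $\mathcal O$ is a union of $j$-circles for every $j<k$. Adjacent transpositions now give $f_\sigma\in\mathcal O$. If $k=m$, then $\mathcal O$ contains all flags, since any two are joined by changing one subspace at a time. Step 1 finishes the proof. ∎

## C Lower Bound in Theorem 1

Consider words in the matrices $\exp(-\tau L_X)$. The *load* of a pattern $X$ is the sum of its times $\tau$. Elements of $S$ are such words, using only single-edge patterns. Fix $\eta>0$.

Generic edge weights give a Laplacian with simple spectrum. Indeed, weights $\delta,\delta^2,\dots,\delta^m$ on a spanning tree give eigenvalues of these orders as $\delta\to0$, so the discriminant is a nonzero polynomial. Increase the weights of $L=\sum_XP(X)L_X$ slightly to obtain such a Laplacian $L'$. Approximate $e^{-L'}$ by the Lie product formula, and multiply by a short word in $S^\circ$. By Lemma 5, this gives $D\in S^\circ$ with loads at most $P(X)+\eta$ and eigenvalues
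$$e^{-\nu_1}>\dots>e^{-\nu_m},\qquad|\nu_i-\mu_i|<\eta .$$

Let $\sigma$ be the cycle $(1\,2\cdots k)$. By Lemma 7, there are $C_r\in S$ with $C_rf_{\sigma^r}=f_{\sigma^{r+1}}$ for $0\le r<k$. Since $D$ fixes all these flags, the word
$$W=C_{k-1}D^N\cdots C_0D^N$$
is upper triangular in the basis $(\mathbf v_i)$. Its $i$-th diagonal entry is
$$c_i\exp\Big(-N\sum_{r<k}\nu_{\sigma^r(i)}\Big),$$
where $c_i$ does not depend on $N$. The sum is $\nu_1+\dots+\nu_k$ for $i\le k$ and $k\nu_i$ for $i>k$. In both cases it exceeds $k(\bar\mu-\eta)$.

Fix $N$ so large that $W$ has spectral radius below $e^{-kN(\bar\mu-2\eta)}$ and loads at most $kN(P(X)+2\eta)$. Then fix $q$ such that
$$\|W^q\|_\perp<e^{-qkN(\bar\mu-2\eta)}.$$
For all small $\theta$, this strict inequality survives when each factor $\exp(-\tau L_X)$ is replaced by $(I-\theta L_X)^{\lfloor\tau/\theta\rfloor}$. The resulting block uses $X$ at most $qkN(P(X)+2\eta)/\theta$ times.

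Almost surely, $t$ samples contain $tP(X)+o(t)$ copies of each $X$. Form as many blocks as possible and append the leftover matrices, which are contractions. This gives
$$\frac{r^*(\theta)}\theta\ge(\bar\mu-2\eta)\min_X\frac{P(X)}{P(X)+2\eta}.$$
Let $\theta\to0$ and then $\eta\to0$. ∎

## D Proof of Theorem 2

Section C supplies a matrix $D$ as in Lemma 7, so $S$ is transitive on flags. We first make this uniform. Take an open set $\mathcal U$ from Lemma 5 and fix $h\in\mathcal U$. Given flags $y,y'$, choose $C\in S$ with $Chy=y'$. The open set $C\mathcal U$ then connects every pair of flags near $(y,y')$. By compactness, words of bounded length and total time connect all pairs. Subdividing their factors gives at most $N_0(G,w)$ exchanges of weight at most $w$.

Let $R_i$ be the product of the $i$-th block of $T$ rounds, with singular values $s_1(R_i)\ge\dots\ge s_m(R_i)$. List its singular vectors in the order $i+1,\dots,i+m$, with indices modulo $m$. After this block, insert a word $C_i$ that maps the flag of its left singular vectors to the flag of the right singular vectors of $R_{i+1}$.

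In these orthonormal bases, $C_iR_i$ is upper triangular with uniformly bounded entries. As $C_i$ is a contraction, the $l$-th diagonal entry has modulus at most $s_{i+l}(R_i)$. For $\delta>0$ and every $l$, the strong law gives
$$\sum_{i\le q}\log\max\{s_{i+l}(R_i),\delta\}=qc_\delta+o(q),\qquad c_\delta=\frac1m\sum_{l'=1}^m\mathbb E\log\max\{s_{l'}(R_1),\delta\}.$$

An entry of a product of $q$ triangular matrices is a sum of at most $(q+1)^m$ terms. Each term has fewer than $m$ off-diagonal factors and at most $m$ runs of diagonal factors. The product therefore has norm at most $e^{qc_\delta+o(q)}$, and an incomplete block adds a bounded factor. Since $c_\delta\downarrow-T\chi$ as $\delta\downarrow0$, the first inequality in (2) follows.

The second inequality is $\mathbb E\log\det B^2\le\log\det\mathbb EB^2$, which holds by concavity. The converse follows from $\|\Phi_t\|_\perp^m\ge|\det\Phi_t|$ and the strong law, since each inserted exchange has determinant at least $1-2w$. ∎

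## E Proof of Theorem 3

Necessity follows from the same determinant bound.

For the construction we use [Nedić *et al.*, 2009, Theorem 1]. It concerns doubly stochastic matrices with positive diagonals and all positive entries at least $w$. If the union of their graphs over each block is connected, then $O(w^{-1}n^2\log(1/\delta))$ blocks reduce the variance by a factor $\delta$. Sweeping a spanning tree therefore approximates averaging over a connected set to within $n^{-7}$, using $O(w^{-1}n^3\log n)$ exchanges of weight $w$.

Fix an edge $e_0$ of the triangle. We first steer any nonzero $\mathbf x\in\mathcal V$ to a multiple of $\mathbf b_{e_0}$. Let $H$ be a spanning subgraph consisting of the triangle and three disjoint trees rooted at its corners. Each tree contains a non-cut node of $H$, namely a non-root leaf or, if the tree is trivial, its root. Let $a$ be a non-root leaf if one exists, and otherwise the corner opposite $e_0$. Let $b,c$ be two other non-cut nodes.

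Normalize $\|\mathbf x\|=1$ and write $\mathbf x=\sum\phi_e\mathbf b_e$ over a spanning tree of $H$. Some edge has $|\phi_e|\ge n^{-3/2}$, and averaging on both sides of it makes $|x_a|\ge n^{-5/2}$. Applying $Q_a,Q_b,Q_c$ from Lemma 6 in turn then multiplies $x_a$ by $-(|H|-1)^{-3}$.

Since $4n^{-7}<n^{-11/2}$, the coordinate $x_a$ also changes sign when these four projections are replaced by their approximations. Stop when it reaches zero, reducing the weight of the last exchange if necessary. The vector is still nonzero, because exchanges are invertible. Delete $a$ from $H$ and repeat until only $e_0$ remains. This takes $O(w^{-1}n^4\log n)$ exchanges, of which at most $n$ have reduced weight.

Let $\Pi=I-\frac12\mathbf b_{e_0}\mathbf b_{e_0}^\top$. Steering a nonzero vector of the current range to a multiple of $\mathbf b_{e_0}$ and then applying $\Pi$ lowers the rank by one. So there are steering words with
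$$\Pi C_m\cdots\Pi C_1=0\quad\text{on }\mathcal V.$$
Replace each $\Pi$ by $\lceil\omega^{-1}\log(n/\epsilon)\rceil$ exchanges of weight $w$ on $e_0$. All factors are contractions, so each replacement changes the product by at most $\epsilon/n$. The final product has norm at most $\epsilon$ and the stated length. ∎
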